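# How Many Buyers Does It Take to Make Silence the Best Deal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-good auctions in which i.i.d. buyers can first prove to the seller that their values lie in intervals. Such disclosure is known to help a lone buyer, and it can help a pair. We show that a small amount of competition removes the benefit entirely. If values have a log-concave density and there are at least four buyers, no profile of interval partitions gives more total expected buyer surplus than silence. Three buyers suffice if the density is also nondecreasing up to the monopoly price. For priors that merely have a monotone hazard rate, no number of buyers suffices. We also settle two conjectures of Halpern, Kehne and Tucker-Foltz on interval partitions for two uniform $[0,1]$ buyers. Silence is optimal among symmetric profiles, as they predicted, but the optimum over all profiles is $29/168$ rather than $11/64$.

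## 1 Introduction

A revenue-maximizing auction turns away buyers whose values fall below the reserve price. A buyer who can certify that her value is low may be offered a discount instead. If she is alone, the discount costs no one anything. But what if she has rivals? Her certificate gives the seller a fallback, which he will use to demand more from everyone else. The discount creates a sale only when all of her rivals are weak, whereas any one of them can be hurt by the fallback. This suggests a question:

> *Is there a number of buyers, the same for all well-behaved priors, beyond which disclosing intervals cannot help them?*

The question arises from the work of Halpern, Kehne and Tucker-Foltz [9], who extend the disclosure game of Ali, Lewis and Vasserman [1] to auctions. For one buyer with a $U[0,1]$ value, the best interval partition is *Zeno's partition*, with cells $(2^{-k-1},2^{-k}]$ [1]. For two such buyers, [9] finds that

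- silence gives total surplus $1/6$,
- Zeno's partition for both buyers gives less, and
- having just one buyer reveal which half of $[0,1]$ she is in gives $11/64>1/6$.

On the basis of a computer search over interval partitions, they conjecture that the last profile is optimal, and that silence is optimal among symmetric profiles.

In Section 3 we solve this two-buyer problem. The first conjecture is false. The optimum over interval partitions is $29/168$, attained when one buyer uses Zeno's partition and the other is silent (Theorem 3.1). The second conjecture is true (Theorem 3.3).

In Section 4 we answer the question above. For every log-concave density, silence is optimal among interval partitions once there are four i.i.d. buyers. Three suffice if the density is nondecreasing up to the monopoly price, as every symmetric log-concave density is (Theorem 4.1). For that class the number three is sharp. For the remaining log-concave densities we leave the three-buyer case open. The theorem fails for monotone hazard rate priors, however many buyers there are (Proposition 4.7). As a by-product, we show that the greedy partition of [1] is the best interval partition for a lone buyer under every log-concave density (Corollary 4.3).

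For the uniform prior, this determines the best surplus from interval partitions in markets of every size.

| Buyers | An optimal profile | Surplus |
|---|---|---|
| $n=1$ [1] | Zeno's partition | $1/6$ |
| $n=2$ | one Zeno, one silent | $29/168$ |
| $n\ge3$ | all silent | $\big(1-(n+2)2^{-n-1}\big)/(n+1)$ |

### 1.1 Related work

Our model comes from [9], as does the observation that a disclosing low type competes with high types. The greedy partition is due to [1], where it is proved optimal for power-law priors.

A parallel literature lets an intermediary send the seller arbitrary signals. Bergemann, Brooks and Morris [4] characterize the attainable payoffs with one buyer. For auctions, Alijani, Banerjee, Munagala and Wang [2] prove impossibility results with non-identical buyers and give a constant-factor approximation for i.i.d. regular buyers. Shen, Tang and Zeng [11] let each buyer commit to her own signal. These signals need not be intervals, and our upper bounds do not apply to them.

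The closest result in spirit is that of Bergemann, Heumann and Wang [6]. They give conditions under which no segmentation helps the customers of a monopolist who sells a continuum of qualities, in contrast with the generic improvements found by Haghpanah and Siegel [8]. As they do, we express surplus through inverse hazard rates. Their supply curve is fixed, whereas the supply facing one of our buyers depends on what her rivals disclose, and the rivals' surplus counts as well. Bergemann, Heumann and Morris [5] maximize bidder surplus with a different instrument, namely what bidders learn about their own values.

## 2 Model

There is one good, and $n$ buyers have independent values with density $f$ on an interval $(\underline v,\bar v)\subseteq(0,\infty)$. Write $F(v)=\int_0^vf$ and $\bar F(v)=\int_v^\infty f$. Except in Proposition 4.7, $f$ is log-concave. The left derivative $\sigma$ of $\log f$ is then nonincreasing, and $f(t)\le f(v)e^{\sigma(v)(t-v)}$ for all $t$.

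A *connected profile* gives each buyer a partition of the support into intervals, called *cells*. There may be infinitely many cells, and they may be singletons. Each buyer publicly reveals her cell, and the seller runs Myerson's auction [10] for the resulting posteriors. Let $U$ be the expected sum of the buyers' utilities. Let $U_0$ be its value under *silence*, where each partition has one cell.

Connected profiles describe the connected partitional equilibria of [9], which are sustained by a seller who attributes any unexpected message to the highest type able to send it. Our upper bounds hold for all connected profiles and do not use incentives at the disclosure stage.

### 2.1 Rents and virtual values

If type $v$ of buyer $i$ lies in a cell with supremum $b$, its *rent* and *virtual value* are
$$y_i(v)=\frac{F(b)-F(v)}{f(v)},\qquad \psi_i(v)=v-y_i(v).$$
Under silence these are $\eta(v)=\bar F(v)/f(v)$ and $\phi(v)=v-\eta(v)$. A truncated log-concave density has a nondecreasing hazard rate [3], so $y_i$ is nonincreasing on each cell. Thus
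$$\phi(v)\le\psi_i(v)\le v,\qquad \psi_i'=2+\sigma y_i\ge1\ \text{ a.e. inside each cell}.\tag{1}$$
In particular, virtual values have no atoms, and we ignore ties.

In the manner of Bulow and Roberts [7], we view buyer $i$ as facing a monopolist whose cost is the *level* $z=\max\{0,\max_{k\ne i}\psi_k(v_k)\}$. She wins if $\psi_i(v_i)\ge z$. Her price is then the infimum of the types in her cell with $\psi_i\ge z$, which is at least $z$. We write $u_i(v,z)$ for her utility. A silent buyer faces the price $P(z)=\inf\{v:\phi(v)\ge z\}$, and $r=P(0)$ is the monopoly price.

The identity
$$\int_c^e(v-c)f(v)\,dv=\int_c^e\big(F(e)-F(v)\big)\,dv\tag{2}$$
shows that $U$ is the expected rent of the winner. With $M=\max_kv_k$, it also gives $U_0=\mathbb E[\eta(M);\,M\ge r]$. A winner $i$ has $\psi_i(v_i)\ge\phi(M)$, so
$$y_i(v_i)\le M-\phi(M)=\eta(M).\tag{3}$$
If $r=\underline v$, this already proves $U\le U_0$.

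### 2.2 Low types and blocks

When $r>\underline v$, we use *normalized units*. We rescale values so that $r=1$, and multiply $f$ by a constant so that $f(1)=1$. Since $\phi(1)=0$, we then have $\bar F(1)=1$. This multiplies $U$ and $U_0$ by the same positive constant.

Call a type *low* if it is below $1$, and *high* otherwise. The low types of a cell with nonnegative virtual value form an interval. If it has positive length, we call it a *block*. For a type $v$ of buyer $i$ in a block with endpoints $c<e$, put
$$X=\psi_i(v),\qquad Y=\frac{F(e)-F(v)}{f(v)},\qquad u=v-c.$$
Then $Y\le y_i(v)$, so $X+Y\le v<1$. Put $Y=0$ for low types outside blocks. By (2), at any fixed level, the total utility of a buyer's low types equals the integral of $Yf$ over those that win.

## 3 Two uniform buyers

Throughout this section, buyers $A$ and $B$ have independent $U[0,1]$ values, so $U_0=1/6$.

### 3.1 Example: Zeno against silence

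Let $B$ be silent, and suppose $A$ separates a cell $(b/2,b]$ of types who previously never won, where $b\le1/2$. Their virtual values $z=2v-b$ fill $(0,b]$. Buyer $A$ gains
$$\int_0^b\frac{b-z}{2}\cdot\frac{1+z}{2}\,\frac{dz}{2}=\frac{b^2}{16}+\frac{b^3}{48},$$
while $B$ loses
$$\int_0^b\frac{1-(1-z)^2}{8}\,\frac{dz}2=\frac{b^2}{16}-\frac{b^3}{48}.$$
A single rival thus cancels the leading term of the gain, leaving $b^3/24$. Taking $b=1/2$ gives the surplus $11/64$ of [9]. Continuing with $b=1/4,1/8,\dots$ gives
$$\frac16+\frac1{24}\sum_{k\ge1}8^{-k}=\frac{29}{168}>\frac{11}{64}.$$

### 3.2 The optimal profile

**Theorem 3.1.** *For two independent $U[0,1]$ buyers, the maximum of $U$ over connected profiles is $29/168$.*

It remains to prove the upper bound. In normalized units, $f=1$ on $(0,2)$, $\eta(v)=2-v$, and surplus is multiplied by $8$. We must therefore show that $U-U_0\le1/21$.

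A cell with endpoints $a<b$ has a block running from $\max\{a,b/2\}$ to $\min\{b,1\}$, if this has positive length. So a block $C$ with length $\ell_C$ and upper end $e_C$ satisfies $e_C\ge2\ell_C$. On it, $Y=e_C-v$ and $X=d_C-2Y$ for a constant $d_C\ge2\ell_C$. We call the block *straddling* if $a<1<b$. Each buyer has at most one straddling block.

Let $T=Y$ when a low type wins, and $T=0$ when there is no sale. When a high type wins, let $T=y+m$, where $y$ is its rent and $m=(1-\text{price})^+$. By (2), $U=\iint T$. We split this integral into three regions.

**Both high.** We claim that $T\le\eta(M)$. If $m=0$, this is (3). Otherwise, let the winner have value $v$ in a cell with supremum $b$, and let the loser have value $v'$. The price is at least $(b+\phi(v'))/2=b/2+v'-1$. Hence $T\le 2+b/2-v-v'\le2-M$.

**Both low.** For blocks $C$ and $D$ of different buyers, let $I(C,D)$ be the integral of the loser's $Y$ over $C\times D$. Each buyer's low types have mass $1$, so the region contributes at most
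$$\sum_D\ell_D^2/2-\sum_{\{C,D\}}I(C,D).$$
Here the first sum is over the blocks of both buyers, and the second is over pairs with one block from each. If $d_C\ge d_D$, the loser's $Y$ is always at least that of the type in $D$, so $I(C,D)\ge\ell_C\ell_D^2/2$. In either order,
$$I(C,D)\ge\tfrac12\max\{\ell_C,\ell_D\}\min\{\ell_C,\ell_D\}^2.\tag{4}$$

**One low, one high.** Fix a low type with parameters $X\ge0$ and $Y$, treating a negative virtual value as $X=0$. Let $R(X,Y)$ be the integral of $T-\eta$ over the rival's high types.

For fixed $Y$, this is nonincreasing in $X\in[0,1-Y]$. Indeed, raising $X$ lowers $m$, and a high type that starts to lose had rent at least $1-X\ge Y$. Moreover $R(0,0)\le0$, because $m\le1-b/2$ in a cell with supremum $b$. Low types outside blocks therefore contribute at most zero.

A block $D$ of length $\ell$ has $Y=\ell-u$ and $X\ge2u$, so it contributes at most $\int_0^\ell R(2u,\ell-u)\,du$. Against a silent rival, this integral equals
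$$\int_0^\ell\!\!\int_0^u\big(\ell-u-(1-x)\big)\,dx\,du=\frac{\ell^3}3-\frac{\ell^2}2.$$
Let $\varepsilon(D)$ be its value against the actual rival minus its value against a silent one. Adding the three regions gives
$$U-U_0\le\sum_D\Big(\frac{\ell_D^3}{3}+\varepsilon(D)\Big)-\sum_{\{C,D\}}I(C,D).\tag{5}$$

**Lemma 3.2.** *If the rival of $D$'s owner has no straddling block, then $\varepsilon(D)\le0$. If the rival has a straddling block $C$, then*
$$\varepsilon(D)\le\tfrac14\ell_D^2\big(\ell_C-\tfrac12\ell_D\big)^+\quad\text{and}\quad\varepsilon(D)\le(1-2\ell_C)\min\big\{\tfrac12\ell_C^2,\tfrac1{16}\big\}.$$

The proof is in Appendix A.

*Proof of Theorem 3.1.* Since $e_C\ge2\ell_C$, we have $7\ell_C^3\le e_C^3-(e_C-\ell_C)^3$. One buyer's blocks are disjoint, so those lying below $t$ satisfy
$$\sum\ell_C^3/3\le t^3/21.\tag{6}$$

For a pair of blocks with lengths $L\ge l$, write $I(C,D)=l^3/3+J(C,D)$. By (4), $J\ge Ll^2/2-l^3/3$. This is at least $l^2(L-l/2)/4$. It is also at least $Ll^2/8\ge L^2(l-L/2)/4$. By Lemma 3.2, then, $J(C,D)\ge\varepsilon(D)$ whenever $C$ is straddling.

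If there are no blocks, (5) finishes the proof. Otherwise, say that $A$ owns a longest block. The terms $l^3/3$ of the pairs containing that block cancel all of $B$'s terms $\ell_D^3/3$ in (5).

Let $S_A$ and $S_B$ be the straddling blocks, where they exist. For each block $C$ of $A$, cancel $\varepsilon(C)$ with $J(C,S_B)$. For each block $D\ne S_B$ of $B$, cancel $\varepsilon(D)$ with $J(S_A,D)$. No pair is used twice. Unless both straddling blocks exist, only $A$'s terms $\ell_C^3/3$ remain, and (6) bounds their sum by $1/21$.

If both exist, $\varepsilon(S_B)$ also remains. Let $s$ be the length of $S_A$. By (6), $A$'s terms sum to at most
$$\frac{s^3}3+\frac{(1-s)^3}{21}=\frac1{21}-(1-2s)\frac{s(1+s)}7.$$
Now $s(1+s)/7$ is at least $s^2/2$ when $s\le2/5$, and at least $1/16$ when $s\ge1/3$. The second bound of Lemma 3.2 therefore gives $U-U_0\le1/21$. ∎

### 3.3 Symmetric profiles

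**Theorem 3.3.** *If two independent $U[0,1]$ buyers use the same interval partition, then $U\le1/6$.*

*Proof.* We return to the original units. First suppose the partition is finite. We ignore singletons and induct on the number of cells. Let the top cell have endpoints $a$ and $1$.

**Case 1: $a\le1/2$.** There is no straddling block. Two copies of a block $C$ have $I(C,C)=\int_0^{\ell_C}\!\int_0^{\ell_C}\max\{Y,Y'\}\,dY\,dY'=2\ell_C^3/3$. So (5) gives $U\le U_0$.

**Case 2: $a>1/2$.** Put $\ell=1-a$. We integrate the winner's rent. Both values below $a$ contribute at most $a^3/6$, by induction and scaling. Both values above $a$ contribute $\ell^3/3$.

Otherwise the values are $1-y$ and $a-y'$, with $y\in[0,\ell]$ and $y'\in[0,a]$. By (3), the winner's rent is at most $y$. If $y-y'>\ell/2$, the lower type has virtual value at least $a-2y'>1-2y$, so it wins, with rent at most $y'$. Each of the two mixed regions thus contributes at most
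$$\frac{a\ell^2}2-\int_{\ell/2}^\ell t(\ell-t)\,dt=\frac{a\ell^2}2-\frac{\ell^3}{12}.$$
In total, $U\le(a^3+\ell^3)/6+a\ell^2=1/6-a\ell(1/2-\ell)\le1/6$.

For an infinite partition, keep up to $k$ longest nondegenerate cells, and divide the rest of $[0,1]$ into finitely many intervals of length at most $1/k$. Rents converge pointwise as $k\to\infty$, and ties have probability zero. The bound follows by dominated convergence. ∎

## 4 Larger markets

We now turn to our main result.

**Theorem 4.1.** *Let $n$ buyers have i.i.d. values with a log-concave density $f$. Every connected profile satisfies $U\le U_0$ if either*

1. *$n\ge4$, or*
2. *$n\ge3$ and $f$ is nondecreasing up to the monopoly price.*

The condition on $f$ in the second case holds if $f$ is symmetric about some point $t$. Indeed, $t$ is then a mode and $f(t)\ge1/(2t)$, so $\phi(t)\ge0$ and $r\le t$.

By (3), disclosure raises the winner's rent only when all buyers are low. We charge this gain to the outcomes in which exactly one rival is high instead. The difficulty is that the rival may be disclosing too, so the charge must be covered whatever partition she uses.

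### 4.1 Types who would have won anyway

We first show that, at any level, disclosure does not help on average those types who would have won without it.

**Lemma 4.2.** *Let $0\le z<\bar v$ and $P=P(z)$. For any interval partition,*
$$\int_P^{\bar v}u_i(v,z)f(v)\,dv\le\int_P^{\bar v}\eta(v)f(v)\,dv.$$

*Proof.* All types above $P$ win, so by (2) it suffices to show that they pay at least $P$ on average. This is clear unless the cell containing $P$ has a price $\pi<P$. In that case $\phi(P)=z$, and the cell has supremum $b<\bar v$. Put $y=y_i(P)$ and $\nu=\max\{\sigma(P),0\}$.

By (1) and the monotonicity of $\sigma$ and $y_i$, we have $\psi_i'\ge1+\nu y$ on $(\pi,P)$. Therefore
$$(P-\pi)(1+\nu y)\le\psi_i(P)-z=\bar F(b)/f(P).$$
On $[P,b]$ we have $f'\le\nu f$, so $f\le f(P)(1+\nu y)$. Therefore
$$F(b)-F(P)\le(b-P)f(P)(1+\nu y).$$
Multiplying these inequalities gives $(P-\pi)(F(b)-F(P))\le(b-P)\bar F(b)$. The left side is the total discount received by types in $[P,b]$. Types above $b$ pay at least $b$, so their total surcharge is at least the right side. ∎

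The *greedy partition* of [1] cuts at $r_1=r$, and then at the monopoly price $r_{k+1}$ of the prior conditioned on $v<r_k$, stopping if it reaches $\underline v$.

**Corollary 4.3.** *For one buyer with a log-concave density, the greedy partition maximizes $U$ among interval partitions.*

*Proof.* By Lemma 4.2 with $z=0$, the types above $r$ get at most their total utility under the greedy partition. Adding a cut at $r$ can only lower the prices of types below $r$. Their conditional density is log-concave, so we may iterate. If the process never stops, then $r_{k+1}f(r_{k+1})=F(r_k)-F(r_{k+1})\to0$. This forces $r_k\to\underline v$, so the remaining surplus vanishes. ∎

### 4.2 Charging the gain to rivals

From now on we assume $r>\underline v$ and use normalized units. Fix a type $v$ in a block of buyer $i$, with parameters $X,Y,u$. For a rival $j$, let $L_j$ be the mass of her low types with virtual value below $X$, and define
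$$H_j=\int_1^{P(X)}\Big(\eta(t)-\max\{Y,u_j(t,X)\}\Big)f(t)\,dt.$$
The integrand is nonnegative, since $\eta(t)\ge t-X\ge\max\{Y,u_j(t,X)\}$ on this range.

**Lemma 4.4.** *If $n\ge2$ and $(n-1)H_j\ge uL_j$ for every type in a block and every rival $j$, then $U\le U_0$.*

*Proof.* When buyer $i$ wins at level $z$, set
$$T=\begin{cases}\eta(v_i)&\text{if }v_i\ge P(z),\\ u_i(v_i,z)&\text{if }1\le v_i<P(z),\\ Y&\text{if }v_i<1,\end{cases}$$
and set $T=0$ when there is no sale. Integrating over $v_i$ with the other values fixed, Lemma 4.2 and (2) give $U\le\int T$.

We claim that $T\le\eta(M)$. In the first case, $\phi(v_i)\ge z\ge\phi(v_k)$ for all $k\ne i$, so $v_i=M$. In the second, $z\ge\phi(M)$, so $T\le M-z\le\eta(M)$. The third case follows from (3).

We may therefore bound $U-U_0$ by the integral of $T$ over $\{M<1\}$, minus the integral of $\eta(M)-T$ over any subset of $\{M\ge1\}$. We choose the outcomes in which

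- exactly one buyer $j$ is high,
- the largest virtual value $X$ among the others belongs to a type $v$ in a block of some buyer $i$, and
- $v_j<P(X)$.

There $T$ equals either $Y$ or $u_j(v_j,X)$. With $W(v)=\prod_{k\ne i}L_k$, we obtain
$$U-U_0\le\sum_i\int\Big(YW-\sum_{j\ne i}H_j\prod_{k\ne i,j}L_k\Big)f\,dv\le\sum_i\int(Y-u)Wf\,dv,$$
where the integrals are over the blocks of $i$. On a block with endpoints $c<e$, the function $W$ is nondecreasing. Hence
$$\int_c^eYWf\,dv=\int_c^ef(t)\int_c^tW(v)\,dv\,dt\le\int_c^e(t-c)W(t)f(t)\,dt,$$
and every block contributes at most zero. ∎

### 4.3 Bounding the rival's loss

**Lemma 4.5.** *If $\phi(t)\le z\le t$, then $u_j(t,z)\le\frac47(t-z)$ for any interval partition.*

*Proof.* Put $d=t-z\le\eta(t)$, and suppose $u_j(t,z)=\alpha d>0$. Log-concavity gives $\sigma(t)\ge-1/\eta(t)$, so $\sigma\ge-1/d$ below $t$. Every $s$ between the price $t-\alpha d$ and $t$ thus satisfies
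$$s-z\ge y_j(s)\ge d\big(1-e^{-(t-s)/d}\big).$$
Letting $s$ decrease to the price gives $\alpha\le e^{-\alpha}$. Since $e^{-4/7}<4/7$, we get $\alpha<4/7$. ∎

Write $x^*=P(X)-1$, $\Delta(x)=F(1+x)-F(1)$ and $m=u_j(1,X)$.

**Lemma 4.6.** *The following bounds hold.*

*(a) For $0\le x\le x^*$, we have $H_j\ge x-\big(x+\max\{Y,m\}\big)\Delta(x)$.*

*(b) With $\kappa=\max\{4/7,\ Y/(1-X)\}$, we have $H_j\ge(1-\kappa)x^*$.*

*Proof.* Note that $\eta(1+s)f(1+s)=1-\Delta(s)$.

(a) Type $1+s$ either shares a cell with type $1$ or faces a price of at least $1$. So $u_j(1+s,X)\le s+m$. Restrict the integral defining $H_j$ to $[1,1+x]$, and use
$$\int_0^x(1-\Delta(s))\,ds-\int_0^xs\,d\Delta(s)=x-x\Delta(x).$$

(b) By Lemma 4.5, $\max\{Y,u_j(t,X)\}\le\kappa(t-X)$ on $[1,P(X)]$. Since $\phi'\ge1$ and $1/2\le\kappa\le1$,
$$\eta(t)-\kappa(t-X)=(1-\kappa)\eta(t)+\kappa\big(X-\phi(t)\big)\ge(1-\kappa)\big(\eta(t)+P(X)-t\big).$$
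The last factor integrates against $f$ to $\int_0^{x^*}(1-\Delta)+\int_0^{x^*}\Delta=x^*$. ∎

We also need an estimate for the low type itself. If $\sigma(v)\ge0$, put $\theta=2+\sigma(v)Y\ge2$. Then
$$X\ge\theta u,\qquad 1-X-Y\ge2Y/\theta.\tag{7}$$
The first inequality holds because $\psi_i'\ge\theta$ on $(c,v)$. For the second, combine $Y\le\int_0^{1-v}e^{\sigma(v)s}ds$ with $\ln(1+t)\ge2t/(2+t)$ for $t\ge0$. This gives $1-v\ge2Y/\theta$, and $X+Y\le v$.

### 4.4 Proof of Theorem 4.1

Let $\lambda=\sigma(1)$. The density is nondecreasing up to the monopoly price exactly when $\lambda\ge0$. By Lemma 4.4, it suffices to show that $2H_j\ge uL_j$ when $\lambda\ge0$, and that $3H_j\ge uL_j$ when $\lambda<0$. We prove the first statement here and the second in Appendix B.

Let $\lambda\ge0$. Put $\delta=X/(2+\lambda)$, and choose $x$ with $\int_0^xe^{\lambda s}ds=\delta$. Then
$$\frac{2\delta}{2+\lambda\delta}\le x\le\delta,\qquad\Delta(x)\le\delta<1,\qquad f(1+x)\le1+\lambda\delta.$$
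It follows that $1+x$ is in the support, and
$$\phi(1+x)\le1+x-\frac{1-\delta}{1+\lambda\delta}\le(2+\lambda)\delta=X.$$
So $x\le x^*$. Also $x(1-\delta)\ge\delta\big(1-\frac X{2+\lambda\delta}\big)\ge\delta(1-X/2)$. Lemma 4.6(a) now gives
$$H_j\ge\frac X{2+\lambda}\Big(1-\frac X2-\max\{Y,m\}\Big).$$

We claim that the factor in parentheses is at least $1/\theta$. Inside cells, $\psi_j'\ge2$ below $1$, and $\psi_j(1)\le1$. Hence $m\le(1-X)/2$, so $1-X/2-m\ge1/2\ge1/\theta$. Since $\sigma(v)\ge\lambda\ge0$, we may use (7) to get
$$1-\frac X2-Y=\frac{1-Y}2+\frac{1-X-Y}2\ge\frac{1-Y}2+\frac Y\theta\ge\frac1\theta.$$
This proves the claim, and $X\ge\theta u$ then gives $H_j\ge u/(2+\lambda)$. Finally,
$$L_j\le F(1)\le\int_0^1e^{-\lambda s}ds\le\frac2{2+\lambda},$$
so $2H_j\ge uL_j$. ∎

### 4.5 A monotone hazard rate is not enough

**Proposition 4.7.** *There is a prior with a nondecreasing hazard rate for which, for every $n$, some connected profile has $U>U_0$.*

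*Proof.* Let $f=1/2$ on $(0,1)$ and $f=1$ on $[1,3/2)$. The density is nondecreasing, so the hazard rate is too. We have $\phi<0$ below $1$ and $\phi\ge1/2$ from $1$ on.

Let one buyer reveal whether her value is at most $1/2$, and let the others be silent. In her low cell, her virtual value is $2v-1/2\le1/2$, so no previous sale or price is affected. She now buys at price $1/4$ whenever her value is in $[1/4,1/2]$ and all of her rivals are below $1$. Thus $U-U_0=2^{-n-5}$. ∎

## 5 Conclusion

How many buyers does it take? For i.i.d. log-concave values and interval messages, four are always enough. Three are enough when the density is nondecreasing up to the monopoly price, and two are not. The reason is that a discount for an excluded type raises the price for every rival just above the reserve. Log-concavity ensures that there are enough such rival types, and Proposition 4.7 shows what happens when there are none.

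The most immediate open question is whether three buyers suffice for every log-concave density. Our estimates do not reach the exponential distribution, for example, and we know of no counterexample. It would also be interesting to know how the threshold grows with the number of units for sale, and whether it survives when buyers randomize between overlapping intervals.

## Appendix

### A Proof of Lemma 3.2

Write $\ell=\ell_D$. Consider a rival type $1+x$ whose cell has supremum $1+\beta$, and put $g=(1-\beta)/2$. At level $2u$, this type wins when $u<x+g$, with rent $\beta-x$. Under silence it wins when $u<x$, with rent $1-x$. When it loses, $T=\ell-u$. Apart from the term $m$, its contribution to $\varepsilon(D)$ is therefore
$$h(x)=-2g\min\{x,\ell\}+\int_{(x,x+g)\cap(0,\ell)}\big(\beta-x-(\ell-u)\big)\,du.$$
This is nonpositive on singleton cells, where $\beta=x$. If the high part of a cell is $(1+\alpha,1+\beta)$, then
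$$\int_\alpha^\beta(\beta-x)\mathbf 1\{x<\ell\}\,dx=\int_\alpha^\beta(\min\{x,\ell\}-\alpha)^+dx\le\int_\alpha^\beta\min\{x,\ell\}\,dx.$$
Consequently
$$\int_\alpha^\beta h\le-\int_\alpha^\beta\!\!\int_0^g\Big(\min\{x,\ell\}+(\ell-x-t)^+\Big)\,dt\,dx\le0.\tag{8}$$
Without a straddling block we have $m=0$ everywhere, which proves the first claim.

Now consider the cell of a straddling block $C$. Here $\alpha=0$, $\ell_C\le g$ and $m=\min\{\ell_C,(g-u)^+\}$. By (8), the other cells contribute at most zero. So
$$\varepsilon(D)\le\beta K+\int_0^\beta h,\qquad\text{where }K=\int_0^\ell m\,du.$$
There are three cases.

**Case 1: $\ell\ge g$.** We have $K\le g^2/2$. The inner integral in (8) is at least $\int_0^g(\ell-t)\,dt\ge g^2/2$. So $\varepsilon(D)\le0$.

**Case 2: $\ell<g$ and $\beta\ge\ell$.** We have $K\le g\ell-\ell^2/2$. Integrating $h$ exactly gives
$$\varepsilon(D)\le\beta K-2g\beta\ell+g\ell^2+\frac{\beta\ell^2}2-\frac{\ell^3}3\le g\ell(\ell-\beta)\le0.$$

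**Case 3: $\beta<\ell<g$.** Put $N=K-\ell^2/2$. Integrating $h$ exactly gives
$$\varepsilon(D)\le\beta N-\beta^2(g-\ell)-\beta^3/3.$$
We may assume $N>0$. From $m\le g-u$ and $m\le\ell_C$ we get
$$N\le\ell(g-\ell)\le\tfrac1{16},\qquad N\le\ell(\ell_C-\ell/2)\le\tfrac12\ell_C^2.$$
Hence $\varepsilon(D)\le N^2/(4(g-\ell))\le\ell^2(\ell_C-\ell/2)/4$, which is the first bound. The second follows from $\varepsilon(D)\le\beta N$ and $\beta=1-2g\le1-2\ell_C$. ∎

### B Proof of Theorem 4.1 when $\lambda<0$

We show that $3H\ge uL$, where $H=H_j$ and $L=L_j$. Put $\mu=-\lambda$. Since $1=\bar F(1)\le1/\mu$, we have $0<\mu\le1$. Define
$$E(x)=\frac{e^{\mu x}-1}\mu,\qquad\Phi(x)=x+(1-\mu)E(x),\qquad q=1+\frac{3\mu}4.$$
As a function of $\mu$, $E(1)$ is convex, with limit $1$ at $\mu=0$ and value less than $7/4$ at $\mu=1$. So $E(1)\le q$. The rival's types in $(1-m,1)$ have virtual value at least $X$, and hence
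$$L\le F(1-m)\le\int_m^1e^{\mu s}ds\le q-m.\tag{9}$$
From $f(1+s)\le e^{-\mu s}$ we get
$$\eta(1+x)\ge e^{\mu x}\Big(1-\int_0^xe^{-\mu s}ds\Big)=1-(1-\mu)E(x).$$
Thus $\phi(1+x)\le\Phi(x)$, and in particular
$$X\le\Phi(x^*).\tag{10}$$

**Case 1: $\sigma(v)\ge0$.** Since $\phi'\ge1$, we have $x^*\le X<1$, so $E(x^*)\le qx^*$. Moreover
$$q\big(1+(1-\mu)q\big)\le2+\tfrac54\mu-\tfrac{15}{16}\mu^2\le\tfrac{29}{12}<\tfrac{18}7.$$
So (10) gives $x^*\ge7qX/18$.

Next we apply (7). If $\kappa=4/7$, then $(1-\kappa)X\ge6u/7$. Otherwise,
$$(1-\kappa)X=\frac{(1-X-Y)X}{1-X}\ge2\kappa u\ge\frac{6u}7.$$
In both cases, Lemma 4.6(b) and (9) give $H\ge qu/3\ge uL/3$.

**Case 2: $\sigma(v)<0$.** Let $\ell=e-c$ be the length of the block containing $v$. Lemma 4.5, applied to buyer $i$ with $z=0$, gives $\ell\le4/7$. Since $f$ decreases beyond $v$, we have $Y\le e-v$. This implies $u+Y\le\ell$. It also implies $Y\le1-X-Y$, so $\kappa=4/7$.

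We first bound $x^*$ from below. On the block, $\sigma\ge-\mu$. So $G=1-\mu y_i$ satisfies $G'\ge\mu G$ and $\psi_i'\ge1+G$. At the lower end, $y_i(c+)\le c\le1-\ell$, and hence $G(c+s)\ge(1-\mu+\mu\ell)e^{\mu s}$. Integrating $\psi_i'$ from $c$ to $v$ yields
$$X\ge\Phi(u)+\mu\ell E(u).$$
Put $\gamma=\mu/(3-2\mu)\le1$. Since $\mu(\tfrac12+\gamma\ell)u\le30/49<\ln2$, convexity of $\Phi$ gives
$$\begin{aligned}\Phi\big((1+\gamma\ell)u\big)-\Phi(u)&\le\gamma\ell u\big(1+(1-\mu)e^{\mu(1+\gamma\ell)u}\big)\\&\le\gamma\ell u\,(3-2\mu)e^{\mu u/2}\\&\le\mu\ell E(u).\end{aligned}$$
With (10), this shows that $x^*\ge(1+\gamma\ell)u$.

Lemma 4.6(b) now gives $3H\ge\frac97(1+\gamma\ell)u$, so we are done unless $L>\frac97(1+\gamma\ell)$. In that case $9/7<L\le q$ and $\ell<(7L/9-1)/\gamma$. Apply Lemma 4.6(a) with $x=u$. Using $\Delta(u)\le u$, $u+Y\le\ell$ and (9), we get
$$H-\frac{uL}3\ge u\Big(1-\ell-m-\frac L3\Big)\ge u\Big(1-\frac{7L/9-1}\gamma-q+\frac{2L}3\Big).$$
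The last factor is affine in $L$, so it suffices to check the two endpoints. At $L=9/7$ it equals $13/7-q$, which is positive. At $L=q$ it equals
$$\frac{33\mu^2-55\mu+24}{36\mu},$$
which is positive because $55^2<4\cdot33\cdot24$. Therefore $3H\ge uL$. ∎
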